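\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bO}{\bar\Omega}
\newcommand{\pO}{\partial\Omega}

\title{A short proof of the convergence rate of Physics Informed Neural
Networks for linear second order elliptic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
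\maketitle

\begin{abstract}
Physics informed neural networks (PINNs) solve a PDE by minimizing its squared
residual at random points. A theorem of Jiao, Lai, Li, Lu, Wang, Wang and Yang
says that, for an elliptic Dirichlet problem with a $C^3$ solution,
$\mathrm{ReLU}^3$ networks of depth $\lceil\log_2d\rceil+2$ and width
$O(\epsilon^{-d})$, trained on $O(\epsilon^{-2d-4-\delta})$ points, have
expected $H^{1/2}$ error at most $\epsilon$. We give a short proof. The
approximation error comes from one explicit spline. The statistical error comes
from counting the level sets of the squared residual, without Rademacher
complexity, covering numbers, pseudo-dimension or chaining. We also prove the
stability estimate that we need. The argument gives the result with $\delta=0$
and in the $H^1$ norm.
\end{abstract}

\noindent\textbf{Key words.} PINNs, $\mathrm{ReLU}^3$ networks, B-splines, sign
patterns.

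\section{Introduction}

Grid-based methods for PDEs become expensive as the dimension grows. This has
led to solvers that search over neural networks, such as the deep Ritz method
\cite{EY} and physics informed neural networks (PINNs) \cite{RPK}. Early
convergence results for PINNs appear in \cite{SDK,MM}. Jiao et al.\
\cite[Theorem 5.1]{J} gave a depth, a width and a sample size that suffice for
a prescribed accuracy. Their theorem is the subject of this paper.

The proof in \cite{J} quotes an approximation theorem and an a priori estimate,
and devotes its effort to the statistical error. It expands the loss into
thirteen terms, realizes derivatives of networks as larger networks, and passes
from sign patterns to pseudo-dimension, then to covering numbers, and then by
chaining to Rademacher complexity. Other analyses obtain sharper rates by
localization. Lu et al.\ \cite{Lu} and Xu, Li and Huang \cite{XLH} use local
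Rademacher complexities for a smaller class, that of sparse networks with
bounded weights. Lei et al.\ \cite{Lei} and Tepakbong et al.\ \cite{T} combine
VC-dimension bounds for derivatives with an oracle inequality, on the sphere
and with exact boundary values respectively. We keep the loss and the network
class of \cite{J}, and go from sign patterns to the statistical error in one
step.

\medskip
\noindent\textbf{Contributions and main results}
\begin{itemize}
\item \emph{Approximation} (Theorem \ref{thm:app}). The cubic spline whose
coefficients are the grid values of the solution is accurate in $C^2$, and it
is a network of the prescribed depth. No approximation theorem is quoted.
\item \emph{Statistical error} (Theorem \ref{thm:sta}). We leave the squared
residual unexpanded and count its level sets. A coin-tossing argument turns the
count into a bound of order $\cW^2\log(n\cW)/n$ for width $\cW$ and $n$
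samples. This is the main simplification.
\item \emph{Convergence rate} (Theorem \ref{thm:main}). Granted the a priori
estimate used in \cite{J}, these two bounds give the theorem at once. That
estimate can fail for the merely continuous coefficients allowed there (Remark
\ref{rem:apriori}), so we prove a substitute, Lemma \ref{lem:stab}. It yields
the theorem for such coefficients, and in $H^1$.
\end{itemize}

The only results we quote are Warren's bound on sign patterns, the $H^2$
solvability of the Dirichlet problem, and textbook facts on function spaces and
B-splines. The devices we combine have precedents. Emulating splines by
networks goes back to Mhaskar \cite{Mh} and is the route of \cite{J,Lu}.
Approximation rates that exploit all $\cW^2$ weights appear, for example, in
\cite{YYX}. Counting sign patterns layer by layer is due to Bartlett, Maiorov
and Meir \cite{BMM}, and was applied directly to derivatives in
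\cite{YYX,Lei}. The use of nonnegativity of the PINN loss to settle for an
oracle inequality with a constant factor is from \cite{XLH}. Lemma
\ref{lem:sym} combines the double sample of \cite{VC}, shifted symmetrization
as in \cite{ZH}, and the classical reduction to level sets (see \cite{Ba}).
Estimates like Lemma \ref{lem:stab} belong to the weighted theory of Kim and
Krylov \cite{KK}, and interpolating against a bound on second derivatives is
suggested in \cite[Remark 10]{MZ}.

Section \ref{sec:set} fixes the setting and reduces the problem to two error
terms. Sections \ref{sec:app} and \ref{sec:sta} bound them, Section
\ref{sec:rate} derives the rate, and Section \ref{sec:con} concludes.

\section{The PINNs Method and Error Decomposition}\label{sec:set}

\subsection{Preliminaries and the PINNs method}

Let $\Omega\subset[0,1]^d$ be a domain with smooth boundary. We write
$\|\cdot\|_s$ for the norm of $H^s(\Omega)$, and
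$\|u\|_{C^s}=\max_{|\alpha|\le s}\max_{\bO}|D^\alpha u|$. Consider the
Dirichlet problem
\begin{equation}\label{eq:pde}
Lu:=-\sum_{i,j}a_{ij}u_{x_ix_j}+\sum_ib_iu_{x_i}+cu=f\ \text{ in }\Omega,
\qquad eu=g\ \text{ on }\pO .
\end{equation}
Here $a_{ij}\in C(\bO)$, $b_i,c\in L^\infty(\Omega)$, $e\in C(\pO)$, and
$\sum a_{ij}\xi_i\xi_j\ge\lambda|\xi|^2$ for some $\lambda>0$.

\begin{assumption}\label{ass}
Problem \eqref{eq:pde} has exactly one strong solution $u^*$, and
$u^*\in C^3(\bO)$.
\end{assumption}

These are the hypotheses of \cite[Theorem 5.1]{J}. We make explicit two points
that are left unstated there: strong solutions are solutions in $H^2(\Omega)$,
and in a Dirichlet condition $e$ has no zero. Remark \ref{rem:nec} shows that
neither can be dropped. Changing functions on null sets, we may suppose that
$b_i,c$ are bounded and that $f=Lu^*$ and $g=eu^*$ everywhere. Constants $C$
depend only on $d$, $\Omega$, the coefficients $a_{ij},b_i,c,e$, and an upper
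bound for $\|u^*\|_{C^3}$.

Let $\sigma(t)=\max\{0,t\}^3$. A $\mathrm{ReLU}^3$ network of depth $\cD$ and
width $\cW$ is a real function
$T_\cD\circ\sigma\circ T_{\cD-1}\circ\dots\circ\sigma\circ T_1$ on $\R^d$,
where the $T_j$ are affine, $\sigma$ acts coordinatewise, and each of the
$\cD-1$ hidden layers has at most $\cW$ units. The weights are unrestricted. As
in \cite{J}, we take $\cD=\lceil\log_2d\rceil+2$ and
\[
\cP=\{u:\ u\text{ is a network of depth $\cD$ and width $\cW$},\
\|u\|_{C^2}\le2\|u^*\|_{C^2}\}.
\]
Given independent uniform points $X_1,\dots,X_N\in\Omega$ and
$Y_1,\dots,Y_M\in\pO$, the loss and the empirical loss are
\begin{align*}
\cL(u)&=\|Lu-f\|_{L^2(\Omega)}^2+\|eu-g\|_{L^2(\pO)}^2,\\
\hL(u)&=\frac{|\Omega|}{N}\sum_{k=1}^N(Lu-f)^2(X_k)
+\frac{|\pO|}{M}\sum_{k=1}^M(eu-g)^2(Y_k).
\end{align*}
The PINN solution $\hu$ is any measurable choice of a minimizer of $\hL$ over
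$\cP$. If the minimum is not attained, one may minimize up to an error
$\gamma>0$. This only adds $2\gamma$ to the right sides of \eqref{eq:dec} and
\eqref{eq:loss}.

\subsection{Error decomposition}

Since $\cL(u^*)=0$, we can afford to compare $\cL$ with $2\hL$ in place of
$\hL$.

\begin{proposition}\label{prop:dec}
We have
\begin{equation}\label{eq:dec}
\E\,\cL(\hu)\le
\underbrace{C\inf_{u\in\cP}\|u-u^*\|_{C^2}^2}_{\mathcal E_{app}}
+\underbrace{\E\sup_{u\in\cP}\bigl(\cL(u)-2\hL(u)\bigr)}_{\mathcal E_{sta}}.
\end{equation}
\end{proposition}

\begin{proof}
For fixed $u\in\cP$, minimality gives
$\cL(\hu)\le2\hL(u)+\sup_\cP(\cL-2\hL)$. Take expectations and use
$\E\,\hL(u)=\cL(u)\le C\|u-u^*\|_{C^2}^2$.
\end{proof}

The rest of this section shows that a small loss forces a small error. Put
$V=H^2(\Omega)\cap H^1_0(\Omega)$, and fix $\rho\in C^\infty(\bO)$ comparable
to the distance to $\pO$. We use two standard facts.
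\begin{itemize}
\item[(a)] For all large $\mu$, the map $L+\mu:V\to L^2(\Omega)$ is bijective,
and $\|w\|_2\le C\|(L+\mu)w\|_0$ on $V$ with $C$ independent of $\mu$
\cite[Theorems 9.14 and 9.15]{GT}.
\item[(b)] Hardy's inequality $\|w/\rho\|_0\le C\|w\|_1$ holds on
$H_0^1(\Omega)$, and the trace map $H^1(\Omega)\to H^{1/2}(\pO)$ has a bounded
right inverse \cite[Chapter 1]{LM}.
\end{itemize}
The map $L:V\to L^2(\Omega)$ is injective by Assumption \ref{ass}, and is a
compact perturbation of $L+\mu$. Hence it too is an isomorphism.

\begin{lemma}\label{lem:stab}
Every $v\in H^2(\Omega)$ satisfies
$\|v\|_1\le C\bigl(\|Lv\|_0+\|v\|_{H^{1/2}(\pO)}\bigr)$.
\end{lemma}

\begin{proof}
By (b) and (a), there are two functions with the same trace as $v$: one
$z\in H^1$ with $\|z\|_1\le C\|v\|_{H^{1/2}(\pO)}$, and one $y\in H^2$ with
$(L+\mu)y=0$. As $v-y\in V$, we have $\|v-y\|_2\le C\|Lv+\mu y\|_0$. So it
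suffices to prove $\|y\|_1\le C\|z\|_1$ for one fixed large $\mu$. Until $\mu$
and the number $\eta$ below are fixed, subscripts show any dependence on them.

The function $\rho y$ lies in $V$, and $(L+\mu)(\rho y)=L(\rho y)-\rho Ly$
involves only $y$ and $\nabla y$. Thus (a) gives $\|\rho y\|_2\le C\|y\|_1$,
and so
\begin{equation}\label{eq:weight}
\|\rho\,y_{x_ix_j}\|_0\le C\|y\|_1 .
\end{equation}
Choose $\tilde a_{ij}\in C^\infty(\bO)$ with
$|\tilde a_{ij}-a_{ij}|\le\eta\le\lambda/(2d)$. The equation for $y$ becomes
\[
-\sum(\tilde a_{ij}y_{x_j})_{x_i}+\mu y=\sum(a_{ij}-\tilde a_{ij})y_{x_ix_j}+R,
\qquad\|R\|_0\le C_\eta\|y\|_1 .
\]
Test it with $w=y-z\in H_0^1$. By \eqref{eq:weight} and Hardy's inequality, the
right side contributes at most $(C\eta\|w\|_1+C_\eta\|w\|_0)\|y\|_1$.
Substituting $y=w+z$ gives
\[
\tfrac\lambda2\|\nabla w\|_0^2+\mu\|w\|_0^2
\le C\eta\|w\|_1^2+C_\eta\|w\|_0\|w\|_1+C_{\eta,\mu}\|z\|_1\|w\|_1 .
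\]
Fix $\eta$ with $C\eta\le\lambda/8$, and then
$\mu\ge\lambda/2+2C_\eta^2/\lambda$. Young's inequality leaves
$\frac\lambda4\|w\|_1\le C_{\eta,\mu}\|z\|_1$. Hence $\|y\|_1\le C\|z\|_1$.
\end{proof}

\begin{proposition}\label{prop:stab}
Let $\kappa=1$ if $d=1$, and $\kappa=4/3$ if $d\ge2$. Then
$\|u-u^*\|_1^{2\kappa}\le C\cL(u)$ for all $u\in\cP$.
\end{proposition}

\begin{proof}
Put $v=u-u^*$. Since $|e|$ is bounded below,
$\|Lv\|_0+\|v\|_{L^2(\pO)}\le C\cL(u)^{1/2}$. If $d=1$, the boundary is finite,
all norms on it are equivalent, and Lemma \ref{lem:stab} applies directly. If
$d\ge2$, interpolation \cite[Chapter 1]{LM} and $\|v\|_{C^2}\le C$ give
\[
\|v\|_{H^{1/2}(\pO)}\le C\|v\|_{L^2(\pO)}^{3/4}\|v\|_{H^2(\pO)}^{1/4}
\le C\cL(u)^{3/8}.
\]
Also $\|Lv\|_0\le C\cL(u)^{3/8}$, because $\cL$ is bounded on $\cP$. Now apply
Lemma \ref{lem:stab}.
\end{proof}

\section{Approximation Error}\label{sec:app}

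Let $\beta_r$ be the $r$-fold convolution of $\one_{[0,1)}$, the cardinal
B-spline \cite{dB}. It is nonnegative, it is supported in $[0,r]$, and its
integer translates sum to $1$. Moreover
\begin{equation}\label{eq:spline}
\beta_r'(t)=\beta_{r-1}(t)-\beta_{r-1}(t-1)\quad(r\ge3),\qquad
\beta_4(t)=\frac16\sum_{j=0}^4(-1)^j\binom4j\sigma(t-j).
\end{equation}

\begin{theorem}\label{thm:app}
Let $q=\lceil d/2\rceil$. For every $\cW\ge1$,
$\inf_{u\in\cP}\|u-u^*\|_{C^2}\le C\cW^{-1/q}$.
\end{theorem}

\begin{proof}
Extend $u^*$ to $\R^d$ with $C^3$ norm at most $C$. For an integer $m\ge1$,
take Schoenberg's spline
\[
S(x)=\sum_{k\in\mathbb Z^d}u^*(k/m)\prod_{i=1}^d\beta_4(mx_i-k_i).
\]
For $|\alpha|\le2$, summation by parts with \eqref{eq:spline} gives
\[
D^\alpha S(x)=\sum_{k}(\Delta^\alpha u^*)(k/m)
\prod_{i=1}^d\beta_{4-\alpha_i}(mx_i-k_i),
\]
where $\Delta^\alpha$ is the backward difference quotient with step $1/m$. A
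difference quotient is an average of the corresponding derivative, and the
products are nonnegative with sum $1$. So $D^\alpha S(x)$ is an average of
values of $D^\alpha u^*$ on the cube $x-[0,4/m]^d$. Therefore
$\|S-u^*\|_{C^2}\le C/m$.

Next we write $S$ as a network. On $[0,1]^d$ only the indices $-3\le k_i<m$
contribute. By \eqref{eq:spline}, one hidden layer of $5d(m+3)$ units supplies
all the factors $\beta_4(mx_i-k_i)$. This settles $d=1$. The identities
\[
24st=\sum_{i,j=\pm1}ij\,(s+it+j)^3,\qquad t^3=\sigma(t)-\sigma(-t)
\]
show that eight units of a new layer multiply any two affine functions of the
previous layer. For $d\ge2$, split the coordinates into two groups of size at
most $q$, and write $k=(k',k'')$ accordingly. Then
\[
S=\sum_{k'}B_{k'}\cdot\Bigl(\sum_{k''}u^*(k/m)\,B_{k''}\Bigr),
\]
where $B_{k'}$ and $B_{k''}$ are the products of the factors in each group.
Multiplying in pairs, with an unpaired factor multiplied by $1$, produces all
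$B_{k'}$ and $B_{k''}$ in $\lceil\log_2q\rceil=\lceil\log_2d\rceil-1$ layers.
One more layer forms the displayed products, one for each $k'$. Each of these
layers forms at most $d(m+3)^q$ products. So $S$ is, on $\bO$, a network of
depth $\lceil\log_2d\rceil+2$ and width $8d(m+3)^q$.

Take the largest $m\ge1$ with $8d(m+3)^q\le\cW$, so that $1/m\le C\cW^{-1/q}$.
If $\|S-u^*\|_{C^2}\le\|u^*\|_{C^2}$, then $S\in\cP$. Otherwise $0\in\cP$ is
closer to $u^*$ than $S$ is. If no such $m$ exists, then $\cW\le C$ and $u=0$
again suffices.
\end{proof}

\section{Statistical Error}\label{sec:sta}

\subsection{Level sets and symmetrization}

Let $Z_1,\dots,Z_n$ be independent with a common law $P$. Write
$Ph=\E\,h(Z_1)$ and $P_nh=\frac1n\sum_kh(Z_k)$.

\begin{lemma}\label{lem:sym}
Let $\mathcal F$ be a countable family of measurable functions with values in
$[0,K]$. Suppose that the indicators $\one[\ell>t]$, for $\ell\in\mathcal F$
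and $t\in\R$, have at most $\Pi$ distinct restrictions to any $2n$ points. Then
\[
\E\sup_{\ell\in\mathcal F}(P\ell-2P_n\ell)\le\frac{3K\log\Pi}{n}.
\]
\end{lemma}

\begin{proof}
Let $h$ range over these indicators. Suprema over $h$ are measurable, since by
right continuity rational $t$ suffice. From
$\ell=\int_0^K\one[\ell>t]\,dt$ we get
$P\ell-2P_n\ell\le K\sup_h(Ph-2P_nh)$. With an independent copy
$Z_1',\dots,Z_n'$ of the sample, it follows that
\[
\E\sup_\ell(P\ell-2P_n\ell)\le\frac Kn\,\E\,T,\qquad
T=\max_h\sum_{k=1}^n\bigl(h(Z_k')-2h(Z_k)\bigr).
\]
For each $k$, toss a fair coin to decide whether to exchange $Z_k$ and $Z_k'$.
This does not change the law of $T$. Condition on the $2n$ points, so that only
the coins are random. For fixed $h$, the variables $(3/2)^{h(Z_k')-2h(Z_k)}$
are independent. The $k$th has mean
\[
1,\qquad\tfrac23,\qquad\text{or}\qquad
\tfrac12\bigl(\tfrac32+\tfrac49\bigr)=\tfrac{35}{36},
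\]
according as $h=1$ at neither, both, or one of its two points. So their product
has mean at most $1$. Summing over the restrictions of $h$ gives
$\E\,(3/2)^T\le\Pi$. By Jensen's inequality,
$\E\,T\le\log\Pi/\log(3/2)\le3\log\Pi$.
\end{proof}

\subsection{Bound on the statistical error}

We count level sets with Warren's theorem \cite{W}, in the form of
\cite[Theorem 8.3]{AB}. If $Q_1,\dots,Q_s$ are real polynomials of degree at
most $\nu$ in $p\le s$ variables, then the vector
$(\one[Q_1>0],\dots,\one[Q_s>0])$ takes at most $2(2\mathrm e\nu s/p)^p$
values. For $s<p$ it takes at most $2^p$ values. So, for all $s,\nu,p\ge1$, the
number of these sign patterns is at most
\begin{equation}\label{eq:warren}
(11\nu s)^p .
\end{equation}
Let $r_u$ denote either residual: $Lu-f$ on $\Omega$, or $eu-g$ on $\pO$.

\begin{lemma}\label{lem:count}
The indicators $\one[r_u^2>t]$, for $u\in\cP$ and $t\in\R$, have at most
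$(3n\cW)^{C\cW^2}$ distinct restrictions to any $n$ points $x_1,\dots,x_n$.
\end{lemma}

\begin{proof}
Pad every hidden layer to $\cW$ units. The weights and biases $\phi$, together
with $t$, make up $p\le C\cW^2$ real variables. Call a unit \emph{active} at
$x_k$ if its input there is positive. The values
$\sigma(s),\sigma'(s),\sigma''(s)$ are those of $s^3$ when $s>0$, and vanish
when $s\le0$. So we may replace $\sigma$ by the cube in the units active at
$x_k$, and by zero in the others. By the chain rule, this changes no value and
no derivative of order at most two at $x_k$. After the replacement, each input
to layer $j$ is a polynomial in $(x,\phi)$, whose degree in $\phi$ is at most
$1+3+\dots+3^{j-1}<3^{\cD}/2$.

Reveal the active units, at all $n$ points, one layer at a time. Given the
outcome for the earlier layers, the $n\cW$ inputs to the next layer are fixed
polynomials in $\phi$. By \eqref{eq:warren}, this layer has at most
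$(11\cdot3^{\cD}n\cW)^p$ outcomes. Once all hidden layers are revealed, each
$D^\alpha u(x_k)$ with $|\alpha|\le2$ is a fixed polynomial in $\phi$. Its
degree is below $3^{\cD}/2$, as differentiation in $x$ does not raise the
degree in $\phi$. Since $r_u(x_k)$ is a fixed affine function of these
derivatives, $r_u(x_k)^2-t$ is a fixed polynomial in $(\phi,t)$ of degree at
most $3^{\cD}$. A last use of \eqref{eq:warren} bounds the total count by
$(11\cdot3^{\cD}n\cW)^{\cD p}$, and $\cD$ depends only on $d$.
\end{proof}

\begin{theorem}\label{thm:sta}
If $N,M\ge n\ge1$, then $\mathcal E_{sta}\le C\,\cW^2\log(3n\cW)/n$.
\end{theorem}

\begin{proof}
Both losses are continuous on the separable space $C^2(\bO)$, so we may replace
$\cP$ by a countable dense subset. The residuals equal $L(u-u^*)$ and
$e(u-u^*)$, so $0\le r_u^2\le C$ for $u\in\cP$. Apply Lemmas \ref{lem:sym} and
\ref{lem:count} to $\{r_u^2\}$, once in $\Omega$ and once on $\pO$, and add the
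two bounds. Finally, $\log(3n\cW)/n$ decreases for $n\ge1$.
\end{proof}

\section{Convergence Rate for the PINNs}\label{sec:rate}

The case $s=1/2$, $\delta>0$ of the next statement is \cite[Theorem 5.1]{J}.
For a tolerance $\epsilon>1$, use the parameters for $\epsilon=1$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. There are constants $C_1,C_2$, depending only on
$d$, $\Omega$, the coefficients and a bound for $\|u^*\|_{C^3}$, with the
following property. If $0<\epsilon\le1$, $\delta\ge0$, and
\[
\cD=\lceil\log_2d\rceil+2,\qquad\cW=\lceil C_1\epsilon^{-d}\rceil,\qquad
N,M\ge C_2\,\epsilon^{-(2d+4+\delta)},
\]
then $\E\,\|\hu-u^*\|_{H^s(\Omega)}\le\epsilon$ for $s=1/2$ and for $s=1$.
\end{theorem}

\begin{proof}
For $N,M\ge n\ge1$, Proposition \ref{prop:dec} and Theorems \ref{thm:app} and
\ref{thm:sta} give
\begin{equation}\label{eq:loss}
\E\,\cL(\hu)\le C\Bigl(\cW^{-2/q}+\frac{\cW^2\log(3n\cW)}{n}\Bigr),
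\qquad q=\lceil d/2\rceil .
\end{equation}
Let $C_1,C_2\ge1$ and $n=C_2\epsilon^{-2d-4}$. We have $\kappa q\le d$, because
$\frac43\cdot\frac{d+1}2\le d$ for $d\ge2$. So the first term in parentheses is
at most $C_1^{-2/q}\epsilon^{2\kappa}$. The second is at most
$4C_1^2C_2^{-1}\epsilon^4\log(6C_1C_2\epsilon^{-3d-4})$, and $2\kappa<4$. The
embedding $H^1\subset H^s$, Jensen's inequality and Proposition
\ref{prop:stab} now give
\[
\bigl(\E\,\|\hu-u^*\|_s\bigr)^{2\kappa}\le C\,\E\,\cL(\hu)
\le C\Bigl(C_1^{-2/q}+\frac{C_1^2\log(6C_1C_2)}{C_2}\Bigr)\epsilon^{2\kappa}.
\]
Choose $C_1$ and then $C_2$ so large that the right side is at most
$\epsilon^{2\kappa}$.
\end{proof}

The following remarks concern the hypotheses and are not used in the proof.

\begin{remark}\label{rem:apriori}
In place of Proposition \ref{prop:stab}, the proof in \cite{J} uses
\begin{equation}\label{eq:half}
\|v\|_{1/2}\le C\bigl(\|Lv\|_0+\|ev\|_{L^2(\pO)}\bigr),\qquad v\in H^2(\Omega).
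\end{equation}
Our bound \eqref{eq:loss} needs neither ellipticity, nor uniqueness, nor
$e\ne0$. So whenever \eqref{eq:half} holds, the $H^{1/2}$ statement follows
from \eqref{eq:loss} alone, and Lemma \ref{lem:stab} and Proposition
\ref{prop:stab} can be skipped. In both arguments, the coefficients enter only
through their sup norms and the constant of the stability estimate.

However, \eqref{eq:half} can fail for continuous $a_{ij}$. Let $d=2$,
$b_i=c=0$ and $e=1$. By the interior $H^2$ estimate, \eqref{eq:half} would give
$|v(x_0)|\le C_{x_0}\|v\|_{L^2(\pO)}$ whenever $Lv=0$ and $x_0\in\Omega$. The
elliptic measure would then have an $L^2$ density. Modica, Mortola and Salsa
\cite{MMS} constructed such an operator, on a smooth planar domain, whose
elliptic measure is singular.
\end{remark}

\begin{remark}\label{rem:nec}
Neither of the two conventions after Assumption \ref{ass} can be dropped.

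\emph{Zeros of $e$.} Let $L=-\Delta$ on a disc, and let $J_1,J_2,\dots$ be
disjoint open boundary arcs with dense union. Take harmonic functions $v_k$
with $\|v_k\|_{C^3}=1$ and boundary values supported in $J_k$, and put
$\epsilon_k=\|v_k\|_0/3\le1/3$. Choose dense open sets $G_k\subset J_k$ of
length at most $\epsilon_k^k$, and let $e$ be the distance to
$\pO\setminus\bigcup_kG_k$. Then $v_k$ is the only $H^2$ solution for $f=0$ and
$g=ev_k$. If $M$ is at most a fixed polynomial in $1/\epsilon_k$ and $k$ is
large, the sample misses $G_k$ with probability at least $1/2$. On that event
$0$ minimizes $\hL$, and its error is at least $3\epsilon_k$. So no constants
$C_1,C_2$ work for all $k$.

\emph{Uniqueness only in $C^2$.} On $(0,1)$, let $w''=-\one_{[1/3,2/3]}$ with
$w(0)=w(1)=0$. Take $Lu=-u''+cu$ with $c=f=w''/w$, and $e=g=1$. The $H^2$
solutions are $1+\tau w$, $\tau\in\R$, and only $u^*=1$ is $C^2$. Fix a $C^2$
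cubic spline $\psi$ equal to $t_+^2$ for $|t|\ge1$. Replace the two truncated
squares $t_+^2$ in $w$ by $h^2\psi(t/h)$. The result $\tilde w$ is a network
whose width and $C^2$ norm stay bounded as $h\to0$. For a fixed small $\tau>0$
and large $\cW$, the function $1+\tau\tilde w$ lies in $\cP$. Almost surely its
empirical loss is zero once $h$ is small, yet its error stays bounded away from
zero.
\end{remark}

\section{Conclusion}\label{sec:con}

The rate of \cite{J} follows from an explicit spline, a count of sign patterns,
a coin-tossing inequality and an energy estimate. The statistical part uses
only that the residual is bounded and is, at each point, a polynomial of
bounded degree in $u$ and its first two derivatives. It therefore applies as
well to other boundary conditions and to polynomial nonlinearities. An error
rate for such problems would need a replacement for Lemma \ref{lem:stab}.

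\end{document}
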